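# When Smooth Models Collapse: Exact Thresholds for Iterative MLE in Linear and Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping all past data is widely regarded as a safeguard against model collapse. For maximum likelihood estimation (MLE), this view rests on theorems for regular parametric families, and the known counterexamples are specially built and highly non-smooth. We show that the safeguard fails in linear regression with Gaussian noise once the number of features is unrestricted, and we determine exactly when. Let $m_N$ be the probability that a new input lies outside the span of $N$ earlier ones. If the noise level is known, then under only a logarithmic moment condition, the long-run total variation error of the iterated minimum-norm MLE tends to exactly $\lim_N m_N$ as the sample size grows. In particular, interpolation with any bounded, continuous, strictly positive definite kernel on atomless inputs collapses totally, even when its overfitting on real data is benign. If the noise level is learned, collapse is avoided if and only if $\sum_N m_N/N<\infty$. For a model with one parameter per prompt, this sum is the Shannon entropy of the prompts. Both kinds of collapse can occur arbitrarily fast in smooth models whose MLE is consistent.

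## 1 Introduction

The output of generative models ends up in the corpora on which their successors are trained. If each model sees only what the previous one produced, errors compound and the models degenerate. This is known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). Old data is rarely discarded, however, and the picture is more optimistic when each generation adds $n$ samples to a growing pool. For least squares with more samples than features, the error then grows by a factor of at most $\pi^2/6$ (Gerstgrasser et al., 2024). The same constant appears for a broad class of exponential families (Dey and Donoho, 2024).

Barzilai and Shamir (2025) examined how far this optimism extends. They proved a finite-sample guarantee for smooth finite-dimensional families. They also built families, out of uniform densities on extremely short intervals, whose MLE is consistent on real data but collapses under iteration. They attributed this failure to non-smoothness, considered a smooth counterexample unlikely, and asked for necessary and sufficient conditions for avoiding collapse.

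We give such conditions for linear models with Gaussian noise in any dimension, finite or infinite. This class contains the model in which the $\pi^2/6$ law was found, as well as kernel regression and infinitely wide networks in the kernel regime. We assume nothing about the spectrum of the features or about independence between their coordinates. The answer depends only on the probability $m_N$ that a new input lies outside the span of $N$ earlier ones, through the two numbers
$$\omega=\lim_{N\to\infty}m_N,\qquad H=\sum_{N\ge1}\frac{m_N}{N}.$$

| | $H<\infty$ | $H=\infty$, $\omega=0$ | $\omega>0$ |
|---|---|---|---|
| Known noise level | No collapse | No collapse | Predictions diverge on a fraction $\omega$ of inputs |
| Learned noise level | No collapse | Consistent, but collapses totally | Inconsistent, and collapses totally |

The first row is Theorem 4.1, our main result. It says that a model which remains overparameterized cannot be protected by accumulating data. One might expect an exception for models that overfit benignly, since their fit to the noise is asymptotically harmless on real data. There is no exception. In contrast, any fixed positive ridge penalty prevents this collapse (Proposition 4.1).

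The second row is Theorem 5.1, which gives the variance of every generation up to a factor $1+O(n^{-1/2})$. Here collapse means that the outputs become deterministic. For the elementary model with one mean per prompt and a common variance, it occurs exactly when the prompt distribution has infinite Shannon entropy.

Finally, Theorem 6.1 shows that smoothness does not even slow collapse down. For any $\phi(n)\to\infty$ there is a single family, with a concave quadratic log-likelihood and bounded Hessian, whose first generation has error tending to $0$ and whose generation $\phi(n)$ has error tending to $1$.

## 2 Related Work

The closest work is Barzilai and Shamir (2025), whose training loop and error measure we adopt. Gerstgrasser et al. (2024) treat least squares with a full-rank design that is reused in every generation. Dey and Donoho (2024) draw new inputs from a fixed distribution, as we do, and let $n\to\infty$ with the dimension and the generation fixed. Kazdan et al. (2024) show that the fitted variance of a single Gaussian does not vanish under accumulation. All of these positive results concern finite-dimensional models, for which our $H$ is finite.

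Overparameterized regression has been studied under other training loops. Dohmatob et al. (2024) replace the data in each generation. Garg et al. (2025) mix real and synthetic labels in the proportional regime and optimize the mixing weight. For accumulating data with a supply of fresh real samples, Turgeman and Tirer (2026) give a sharp criterion for Gaussian estimation, and Amin et al. (2026) show that empirical risk minimization can stop improving. Our criteria concern the model itself, and no real data arrives after the first round.

On real data, minimum-norm interpolation is inconsistent for standard kernels in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023), but consistent for certain slowly decaying spectra (Bartlett et al., 2020). The consistency of our first example in Section 6 is an instance of the latter phenomenon, and we use the same splitting of the spectrum to prove it. Leave-one-out symmetry was used for distribution-free lower bounds on ridgeless regression by Holzmüller (2021).

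The mechanism in Section 5 is the variance bias of Neyman and Scott (1948), in a regime where it vanishes on real data. Xu et al. (2025) study the effect of estimation bias when data is replaced. The expansion of Shannon entropy in expected missing masses is known (Zhang, 2012).

## 3 Setting and Notation

### 3.1 Notation

Let $\mathcal H$ be a separable real Hilbert space and $\mu$ a Borel probability measure on it. The training inputs $x_1,x_2,\dots$ and a test input $x$ are i.i.d. from $\mu$. We write
$$V_N=\operatorname{span}(x_1,\dots,x_N),\qquad S_N=\sum_{i\le N}x_ix_i^\top .$$
The orthogonal projection onto $V_N$ is $\Pi_N$, and $S_N^+$ is the pseudoinverse of $S_N$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Iterative Maximum Likelihood Estimation

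Under the model $p_{\theta,\sigma}$, an input $x$ is drawn from $\mu$ and its label is drawn from $\mathcal N(\langle\theta,x\rangle,\sigma^2)$. Kernel regression is the case where $x$ is the feature vector of a raw input. The ground truth is $p_{\theta^\star,\sigma}$ with $\sigma>0$. Let $z_1,z_2,\dots$ be independent standard Gaussians, independent of the inputs, and let $I_t=\{n(t-1)+1,\dots,nt\}$.

**Algorithm 1 (Iterative MLE).** Set $\theta^{(0)}=\theta^\star$ and $\sigma_0=\sigma$. For $t=1,2,\dots$:

1. Generate the labels $y_i=\langle\theta^{(t-1)},x_i\rangle+\sigma_{t-1}z_i$ for $i\in I_t$.
2. Let $\theta^{(t)}$ be the minimizer of $\sum_{i\le nt}(y_i-\langle\theta,x_i\rangle)^2$ with the smallest norm.
3. If the noise level is *known*, set $\sigma_t=\sigma$. If it is *learned*, set $\sigma_t^2=\frac1{nt}\sum_{i\le nt}(y_i-\langle\theta^{(t)},x_i\rangle)^2$.

Thus the first batch is real, and each model maximizes the likelihood of all the data so far. We allow $\sigma_t=0$, meaning deterministic labels.

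The tie-breaking rule in step 2 is the one implemented by gradient descent from zero. It is also a case of the convention of Barzilai and Shamir (2025), who select the maximizer closest to a reference point. For $t\ge2$, selecting the maximizer closest to $\theta^{(t-1)}$ gives the same sequence.

**Definition 3.1.** Let $\mathrm{Err}_T=\mathrm{TV}(p_{\theta^\star,\sigma},p_{\theta^{(T)},\sigma_T})$. We say that the MLE

- is *consistent* if $\mathbb E\,\mathrm{Err}_1\to0$ as $n\to\infty$;
- *avoids collapse* if $\mathbb E\sup_T\mathrm{Err}_T\to0$ as $n\to\infty$;
- *collapses totally* if, for every $n$, $\mathbb E\,\mathrm{Err}_T\to1$ as $T\to\infty$.

All our results hold for every $\theta^\star\in\mathcal H$ and $\sigma>0$.

**Definition 3.2.** Let $m_N=\mathbb P(x\notin V_N)$, $\ \omega=\lim_Nm_N$, and $H=\sum_{N\ge1}m_N/N$.

The limit has a geometric description. Choose finite-dimensional subspaces $W_1\subseteq W_2\subseteq\cdots$ such that $\mu(W_j)$ tends to $\sup\{\mu(W):\dim W<\infty\}$, and put
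$$F=\bigcup_jW_j .$$
We call $F$ the *finite-dimensional part* of $\mu$. Lemma A.1 shows that $\omega=1-\mu(F)$. Hence $\omega=0$ exactly when $\mu$ is carried by countably many finite-dimensional subspaces.

## 4 Collapse of Overparameterized Models

In this section the noise level is known. We need one assumption, which holds in particular for every bounded kernel.

**Assumption 1.** $\mathbb E\log(1+\|x\|)<\infty$.

**Theorem 4.1.** *Suppose the noise level is known and Assumption 1 holds.*

1. *Fix any $n$ and let $T\to\infty$. On the event $\{x\in F\}$, the prediction $\langle\theta^{(T)},x\rangle$ converges almost surely. On the event $\{x\notin F\}$, its absolute value tends to infinity in probability.*
2. *For every $n$, the limit $\lim_T\mathbb E\,\mathrm{Err}_T$ exists and is at least $\omega$. Moreover,*
$$\lim_{n\to\infty}\lim_{T\to\infty}\mathbb E\,\mathrm{Err}_T=\lim_{n\to\infty}\mathbb E\sup_T\mathrm{Err}_T=\omega .$$

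*In particular, the MLE avoids collapse if and only if $\omega=0$, and collapses totally if and only if $\omega=1$.*

The divergence in part 1 is driven by the synthetic labels alone. The same proof gives it for arbitrary real labels, so it does not depend on the model being well specified.

**Corollary 4.1.** *Let $K$ be a bounded, continuous, strictly positive definite kernel on a separable metric space, and suppose the raw input distribution has no atoms. Then iterated interpolation with $K$ collapses totally. If finite-dimensional kernels $K_d$ converge pointwise to $K$, then for every $n$ their errors satisfy $\mathbb E\,\mathrm{Err}_T\to1$ as $\min(d,T)\to\infty$.*

This covers the Gaussian and Laplace kernels, and the strictly positive definite neural tangent kernels of Jacot et al. (2018). For such kernels the first generation may already have a non-vanishing error. Theorem 4.1 applies equally when it does not. For example, Gaussian features with covariance eigenvalues $1/(j\log^2(j+1))$ give a consistent MLE (Bartlett et al., 2020), and they have $\omega=1$.

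The second statement of the corollary shows that the phenomenon also affects models of finite width. Such a model is eventually underparameterized, but it never recovers from the damage done before that time.

An explicit penalty removes the problem, whatever the features are.

**Proposition 4.1.** *Suppose the noise level is known, and add $\lambda\|\theta\|^2$ to the objective in step 2, with $\lambda>0$ fixed. Then collapse is avoided for every $\mu$.*

Benign overfitting is often read as evidence that implicit regularization can take the place of explicit regularization. Under iterated training, the two lead to opposite outcomes.

### 4.1 Proof Sketch of Theorem 4.1

The full proof is in Appendix B. For $u\in\mathcal H$, define
$$q_t(u)=\sum_{i\in I_t}\langle u,S_{nt}^+x_i\rangle^2,\qquad Q_T(u)=\sum_{t\le T}q_t(u).\tag{1}$$
The terms of $q_t(u)$ are the squared weights that the prediction at $u$ gives to the newest labels. Given the inputs, $\langle\theta^{(T)},x\rangle$ is a Gaussian random walk with variance $\sigma^2Q_T(x)$. We must therefore decide when $Q_\infty(x)$ is finite.

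By exchangeability, $q_t(x)$ is on average $\langle x,S_{nt}^+x\rangle/t$. For $x\in F$ this is of order $1/(nt^2)$, and we recover the familiar sum $\pi^2/6$.

For $x\notin F$, the distance from $x$ to $V_N$ tends to zero but never reaches it. A new input $x_i$ multiplies the squared distance by $1-\rho$, where $\rho$ is the squared cosine between the components of $x$ and $x_i$ orthogonal to the earlier inputs. The values of $\rho$ thus have an infinite sum. Also, $\rho$ is the geometric mean of two squared weights: the one $x$ gives to $x_i$, and the one $x_i$ would give to $x$ if their roles were exchanged.

This does not yet show that $Q_\infty(x)=\infty$. The input $x$ could approach the span thanks to inputs with much larger orthogonal components, to which it gives almost no weight. Symmetry alone yields divergence of an expectation, which could come from rare inputs and says nothing about total variation.

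The main idea is that the interaction $-\log(1-\rho)$ is a positive semidefinite kernel on pairs of inputs. Call an input *stable* while its accumulated variance is below a constant, and *large* while its squared distance to the span exceeds $e^{-\ell}$. We sum a truncated form of the interaction over all time and show three things:

- Between stable inputs it is $o(\ell)$, because now both weights are under control.
- Between large inputs it is $O(\ell)$, because each interaction makes an input smaller.
- Between stable and large inputs it is at least of order $\ell$, if a positive fraction of inputs remains stable forever.

As $\ell\to\infty$, these bounds contradict the Cauchy–Schwarz inequality.

## 5 Collapse with a Learned Noise Level

A generative model usually learns its own level of randomness. This adds a single parameter, but it moves the threshold for collapse. Let
$$\gamma_N=\frac{\mathbb E\dim V_N}{N}=\frac{m_0+\dots+m_{N-1}}N .$$
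This is the fraction by which the MLE underestimates $\sigma^2$, on average, from $N$ real samples.

**Theorem 5.1.** *Suppose the noise level is learned. Let $\mu$ be arbitrary, and allow any measurable tie-breaking rule in step 2. For every $n$ there are random variables $\Delta_T$ such that*
$$\sigma_T^2=\sigma_1^2\,e^{\Delta_T}\prod_{t=2}^T\Big(1-\frac{\gamma_{nt}}t\Big)\quad\text{for all }T,\qquad\mathbb E\sup_T|\Delta_T|\le\frac C{\sqrt n}.\tag{2}$$
*Furthermore:*

1. *The MLE is consistent if and only if $\omega=0$.*
2. *If $H<\infty$, it avoids collapse.*
3. *If $H=\infty$, then for every $n$, $\sigma_T\to0$ and $\mathrm{Err}_T\to1$ almost surely.*

The proof is in Appendix C. Each generation fits a fraction of about $\gamma_{nt}$ of the new noise as signal, and the new batch has weight $1/t$ in the pool. Later generations sample with the reduced variance, so nothing restores it. For a single Gaussian we have $\gamma_N=1/N$, which gives the convergent product found by Kazdan et al. (2024).

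Suppose now that prompt $j\in\mathbb N$ has probability $p_j$ and its own mean parameter, so that its feature vector is the basis vector $e_j$. Then $m_N=\sum_jp_j(1-p_j)^N$, so $\omega=0$ and
$$H=\sum_jp_j\sum_{N\ge1}\frac{(1-p_j)^N}N=\sum_jp_j\log\frac1{p_j}.$$

**Corollary 5.1.** *In the Gaussian model with one mean per prompt and a common learned variance, the MLE is consistent for every prompt distribution on $\mathbb N$. It avoids collapse if that distribution has finite Shannon entropy, and collapses totally otherwise.*

Making the model richer does not help. If the regression function is the sum of a linear part and a member of an arbitrary nonlinear class, then (2) remains valid as an upper bound on $\sigma_T^2$ (Remark 1 in Appendix C).

## 6 Insufficiency of Smoothness

### 6.1 Smooth Models Can Collapse Arbitrarily Fast

So far we have let $T\to\infty$ before $n$. The next theorem shows that a long wait is not needed.

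**Theorem 6.1.** *Let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(n)\to\infty$. Whether the noise level is known or learned, there is a distribution $\mu$ on the unit sphere of $\ell^2$, not depending on $n$, such that*
$$\lim_{n\to\infty}\mathbb E\,\mathrm{Err}_1=0\qquad\text{and}\qquad\lim_{n\to\infty}\ \inf_{T\ge\phi(n)}\mathbb E\,\mathrm{Err}_T=1 .$$

The proof is in Appendix D. For a known noise level, the features are independent signs with variances $\lambda_j$, whose tail sums $\kappa_N=\sum_{j>N}\lambda_j$ vary slowly. Slow variation makes overfitting benign. On the other hand, we show that with high probability
$$Q_T(x)\ge c\log(\kappa_n/\kappa_{nT})-C,$$
and we can make this diverge at $T=\phi(n)$. For a learned noise level, we apply (2) to a prompt distribution with a very heavy tail.

### 6.2 Implications and Relation to Earlier Results

With a known noise level, the family in Theorem 6.1 is identifiable and has a common support. Its score is sub-Gaussian, its Hessian has norm $1/\sigma^2$ everywhere, and its third derivatives vanish. It thus meets the regularity and smoothness assumptions of Barzilai and Shamir (2025), with $\ell^2$ in place of $\mathbb R^d$. Their example of arbitrarily fast collapse also has an infinite-dimensional parameter set, but it is non-smooth, and its guaranteed error is $3/8$.

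The assumption of theirs that fails here is the uniform lower bound on the Fisher information. Our family has infinitely many directions in which the real data is almost uninformative. Each generation fills some of them with noise, and later generations treat that noise as signal.

## 7 Discussion

We have found necessary and sufficient conditions for iterative MLE to avoid collapse in Gaussian linear and kernel models. Accumulating data protects a model when new inputs stop being new to it quickly enough. Smoothness and consistency on real data, even together, do not ensure this.

Our characterization is limited to this class of models, with batches of equal size and inputs drawn from a fixed distribution. The divergence in Theorem 4.1 also relies on the minimum-norm rule. We have not determined whether Assumption 1 can be removed. The most interesting remaining case is that of interpolating networks which learn their features, since the symmetry between inputs used in our proof is then lost.

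## A Preparatory Results

**Lemma A.1.**

1. *$\mu(W\setminus F)=0$ for every finite-dimensional subspace $W$.*
2. *$\operatorname{dist}(x,V_N)\to0$ almost surely.*
3. *Almost surely on $\{x\in F\}$, we have $x\in V_N$ for all large $N$, and $L:=\sup_NN\langle x,S_N^+x\rangle<\infty$.*
4. *$\omega=1-\mu(F)$.*

*Proof.* For part 1, note that $\mu(W_j)+\mu(W\setminus F)\le\mu(W_j+W)\le\mu(F)$, and let $j\to\infty$.

By separability, $x$ lies almost surely in the support of $\mu$. Every ball around it then contains infinitely many training inputs, which gives part 2.

For part 3, fix $j$ and let
$$A=\mathbb E\Big[\frac{xx^\top}{1+\|x\|^2}\mathbf 1\{x\in W_j\}\Big].$$
Almost every $u\in W_j$ lies in the range of $A$, so $uu^\top\preceq b(u)A$ for some finite $b(u)$. The strong law of large numbers on this finite-dimensional range gives $S_N\succeq NA/2$ for all large $N$. Then $uu^\top\preceq(2b(u)/N)S_N$. This implies $u\in V_N$, and evaluating both quadratic forms at $S_N^+u$ gives $\langle u,S_N^+u\rangle\le2b(u)/N$.

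Part 4 follows from parts 1 and 3. ∎

**Lemma A.2.** *For every $u\in\mathcal H$ and $T\ge1$,*
$$\langle\theta^{(T)}-\Pi_n\theta^\star,u\rangle=\sum_{t\le T}\sigma_{t-1}\sum_{i\in I_t}z_i\langle u,S_{nt}^+x_i\rangle .\tag{3}$$
*Under an arbitrary tie-breaking rule, (3) still holds for $u\in V_n$.*

*Proof.* The normal equations are $S_{nt}\theta^{(t)}=\sum_{i\le nt}y_ix_i$. Subtracting those of the previous generation and substituting the new labels gives the recursive least squares identity
$$S_{nt}(\theta^{(t)}-\theta^{(t-1)})=\sigma_{t-1}\sum_{i\in I_t}z_ix_i\qquad(t\ge1).$$
This determines the projection of each increment onto $V_{nt}\supseteq V_n$, which proves the second claim. Under the minimum-norm rule, $\theta^{(t)}\in V_{nt}$ for all $t\ge1$. The projected increment is then $\theta^{(1)}-\Pi_n\theta^\star$ for $t=1$, and the full increment for $t\ge2$. ∎

Let $\mathcal S_t$ be the $\sigma$-field generated by $x$, the unordered multiset $\{x_1,\dots,x_{nt}\}$, and the sequence $(x_i)_{i>nt}$. These $\sigma$-fields decrease with $t$. Given $\mathcal S_t$, the first $nt$ inputs are in uniformly random order.

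**Lemma A.3.** *As $a\to\infty$, $\mathbb P(x\in F,\ Q_\infty(x)>a/n)\to0$, uniformly in $n$.*

*Proof.* Since $\sum_{i\le nt}\langle x,S_{nt}^+x_i\rangle^2=\langle x,S_{nt}^+x\rangle$, we have
$$v_t:=\mathbb E[q_t(x)\mid\mathcal S_t]=\frac{\langle x,S_{nt}^+x\rangle}t\le\frac L{nt^2}.$$
The tail sum $R_t=\sum_{s\ge t}v_s$ is $\mathcal S_t$-measurable. Hence, for $b>0$,
$$\mathbb E\sum_tq_t(x)\mathbf 1\{R_t\le b\}=\mathbb E\sum_tv_t\mathbf 1\{R_t\le b\}\le b .$$
When $R_1\le b$, the sum on the left equals $Q_\infty(x)$. Taking $b=\sqrt a/n$ and applying Markov's inequality bounds the probability in the statement by
$$a^{-1/2}+\mathbb P\big(x\in F,\ \pi^2L/6>\sqrt a\big).$$
This does not depend on $n$, and it tends to zero by Lemma A.1. ∎

We also need some facts about Gaussians. For a standard Gaussian $z$, put
$$G(s)=\mathrm{TV}(\mathcal N(0,1),\mathcal N(s,1))=\mathbb P(|z|\le|s|/2).$$
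Then $G(s)\le\min(1,|s|)$ and $\int_{\mathbb R}(1-G)=4\,\mathbb E|z|$. A Gaussian $Y$ with variance $Q$ has density at most $(2\pi Q)^{-1/2}$, so whatever its mean,
$$\mathbb E[1-G(Y)]\le\min(1,2/\sqrt Q).\tag{4}$$
Comparing the probabilities of intervals centered at $a$ also gives
$$\mathrm{TV}(\mathcal N(a,s^2),\mathcal N(b,\sigma^2))\ge\sup_{r>0}\big[\mathbb P(s|z|\le r)-\mathbb P(\sigma|z|\le r)\big].\tag{5}$$
The right side is non-increasing in $s$, is positive for $s<\sigma$, and tends to $1$ as $s\to0$.

## B Proof of Theorem 4.1

### B.1 Divergence outside the Finite-Dimensional Part

**Proposition B.1.** *Under Assumption 1, for every $n$, $Q_\infty(x)=\infty$ almost surely on $\{x\notin F\}$.*

For a finite-dimensional subspace $E$, let $u_E$ be the component of $u$ orthogonal to $E$. Let $\hat u_E=u_E/\|u_E\|$, with $\hat u_E=0$ if $u\in E$. Define
$$k_E(u)=\|u_E\|^2,\qquad\rho_E(u,v)=\langle\hat u_E,\hat v_E\rangle^2\in[0,1].$$
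One step of Gram–Schmidt gives
$$k_{E+\operatorname{span}(v)}(u)=k_E(u)\big(1-\rho_E(u,v)\big).\tag{6}$$

The following lemma lets us compare different moments within a batch.

**Lemma B.1.** *Let $D\subseteq E$ be finite-dimensional subspaces with $\dim E-\dim D\le n$, and let $\nu$ be a finite measure on $\mathcal H$. Then*
$$\iint\rho_E\,d\nu\,d\nu\le(1+\sqrt n)^2\iint\rho_D\,d\nu\,d\nu .$$

*Proof.* Let $C_E=\int\hat u_E\hat u_E^\top\,d\nu(u)$, so that $\iint\rho_E\,d\nu\,d\nu=\|C_E\|_{HS}^2$, and define $C_D$ likewise. Let $P$ and $R$ be the orthogonal projections onto $E^\perp$ and $E\cap D^\perp$. For $u\notin E$ we have $P\hat u_D=\|P\hat u_D\|\hat u_E$ and $\|P\hat u_D\|^2+\|R\hat u_D\|^2=1$. Therefore
$$\hat u_E\hat u_E^\top=P\hat u_D\hat u_D^\top P+\|R\hat u_D\|^2\,\hat u_E\hat u_E^\top .$$
For $u\in E$ both sides vanish. Integrating and using $\|R\|_{HS}\le\sqrt n$, we obtain
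$$\|C_E\|_{HS}\le\|PC_DP\|_{HS}+\operatorname{tr}(RC_D)\le(1+\sqrt n)\|C_D\|_{HS}.\qquad∎$$

*Proof of Proposition B.1.* Fix $n$ and $M\ge1$. It suffices to show that the event
$$\mathcal A=\{x\notin F,\ \|x\|^2\le M,\ Q_\infty(x)\le M\}$$
has probability zero. With $Q_0=0$, define
$$a_t(u)=\mathbf 1\{u\notin F,\ \|u\|^2\le M,\ Q_{t-1}(u)\le M\}.$$
The function $a_t$ is determined by $x_1,\dots,x_{n(t-1)}$. On $\mathcal A$ we have $a_t(x)=1$ for all $t$.

**Step 1: Correlations between stable inputs are summable.** Let $D_t=V_{nt-1}$ and
$$\alpha_t=\mathbb E\iint a_t(u)a_t(v)\rho_{D_t}(u,v)\,d\mu(u)\,d\mu(v).$$
We claim that
$$\sum_{t\ge1}\alpha_t\le2(M+1).\tag{7}$$
Write $D=D_t$. For $u,v\notin D$, let $g(u,v)=\langle u_D,v_D\rangle^2/k_D(v)^2$. Then $\rho_D(u,v)^2=g(u,v)g(v,u)$. Since also $\rho_D\le1$,
$$\rho_D(u,v)\le\min(g(u,v),1)+\min(g(v,u),1).$$

If $x_{nt}\notin D$, the vector $(x_{nt})_D/k_D(x_{nt})$ lies in $V_{nt}$, and $S_{nt}$ maps it to $x_{nt}$. It therefore equals $S_{nt}^+x_{nt}$, and so $q_t(x)\ge g(x,x_{nt})$.

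Given $x_1,\dots,x_{nt-1}$, the function $a_t$ and the space $D$ are fixed, while $x$ and $x_{nt}$ are i.i.d. from $\mu$. By Lemma A.1, $a_t$ vanishes $\mu$-almost everywhere on $D$. Symmetry now gives
$$\alpha_t\le2\,\mathbb E\big[a_t(x)\min(q_t(x),1)\big].$$
The terms $a_t(x)\min(q_t(x),1)$ vanish after the first $t$ with $Q_t(x)>M$, so their sum is at most $M+1$. This proves (7).

**Step 2: A positive semidefinite interaction.** Let $\tau>0$ be a threshold that will tend to zero, and put
$$\ell=\log(1+M/\tau),\qquad J(s)=-\log\Big(1-\frac{M}{M+\tau}s\Big)\quad(0\le s\le1).$$
The function $J$ is convex, with $J(0)=0$ and $J(1)=\ell$. We will use the bounds
$$0\le J(s)\le\ell s,\qquad J(s)\le-\log(1-s).\tag{8}$$
Expanding the logarithm gives
$$J(\rho_E(u,v))=\sum_{r\ge1}\frac1r\Big(\frac M{M+\tau}\Big)^r\big\langle\hat u_E^{\otimes2r},\hat v_E^{\otimes2r}\big\rangle ,$$
so $J(\rho_E(u,v))$ is a bounded positive semidefinite kernel.

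For $t\ge1$, let $b_t(u)=\mathbf 1\{k_{V_{nt}}(u)>\tau\}$. Call an index $i\in I_{t+1}$ *large* if $b_t(x_i)=1$, and *small* otherwise. For $i\in I_{t+1}$, set
$$E_i=V_{nt}+\operatorname{span}\{x_j:\ j\in I_{t+1},\ j<i,\ j\text{ large}\}.$$
For $f,h\in\{a,b\}$, define
$$\mathcal E(f,h)=\sum_{t\ge1}\sum_{i\in I_{t+1}}\mathbb E\big[f_t(x)\,h_t(x_i)\,J(\rho_{E_i}(x,x_i))\big].$$
Given $x_1,\dots,x_{i-1}$, the objects $a_t$, $b_t$ and $E_i$ are fixed, and $x,x_i$ are i.i.d. Each conditional expectation is thus a positive semidefinite bilinear form in $(f_t,h_t)$. Applying Cauchy–Schwarz to these forms, and then to the expectations and sums, gives
$$\mathcal E(a,b)^2\le\mathcal E(a,a)\,\mathcal E(b,b).\tag{9}$$
In the remaining steps, asymptotic notation refers to $\tau\to0$ with $n$, $M$ and $\mu$ fixed.

**Step 3: $\mathcal E(a,a)=o(\ell)$.** For $i\in I_{t+1}$ we have $D_t\subseteq E_i$ and $\dim E_i-\dim D_t\le n$. By (8) and Lemma B.1 with $d\nu=a_t\,d\mu$, the $(t,i)$ term of $\mathcal E(a,a)/\ell$ is at most $(1+\sqrt n)^2\alpha_t$. These bounds do not depend on $\tau$, and they are summable by (7). It therefore suffices to show that each term tends to zero.

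Fix $i$. As $\tau$ varies, $E_i$ ranges over finitely many subspaces of $V_{i-1}$. Almost surely on $\{x\notin F\}$ we have $x\notin V_i$, so (6) gives $\rho_E(x,x_i)<1$ for each of these subspaces $E$. By (8), $a_t(x)J(\rho_{E_i}(x,x_i))$ is then bounded by an almost surely finite random variable that does not depend on $\tau$. After division by $\ell$ it tends to zero and is at most $1$. Bounded convergence finishes the step.

**Step 4: $\mathcal E(b,b)=O(\ell)$.** Let $U_t$ be the span of $V_{nt}$ and all $x_i$ with $i\in I_{t+1}$ large. Write
$$k_t=k_{V_{nt}}(x),\qquad k_t'=k_{U_t}(x),$$
so that $k_t\ge k_t'\ge k_{t+1}$. If $k_{t+1}>\tau$, then (6) and (8) give
$$\sum_{i\in I_{t+1}}b_t(x_i)J(\rho_{E_i}(x,x_i))\le\log\frac{k_t}{k_t'}\le\log\frac{k_t}{k_{t+1}}.$$
Such $t$ form an initial segment, over which the right side telescopes to at most $\log_+(\|x\|^2/\tau)$. At most one other $t$ has $b_t(x)=1$, and it contributes at most $n\ell$. Since $M\ge1$, it follows that
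$$\mathcal E(b,b)\le2\,\mathbb E\log(1+\|x\|)+(n+1)\ell .$$
This is $O(\ell)$ by Assumption 1.

**Step 5: A lower bound on $\mathcal E(a,b)$.** We work on $\mathcal A$ and follow the decrease of $\log(k_t+\tau)$.

Adding a large input $x_i$ to $E_i$ changes the squared distance of $x$ from some $k\le M$ to $k(1-\rho)$, where $\rho=\rho_{E_i}(x,x_i)$. We have
$$\log\frac{k+\tau}{k(1-\rho)+\tau}=-\log\Big(1-\frac k{k+\tau}\rho\Big)\le J(\rho).$$
Summing over the large indices of the batch,
$$\log\frac{k_t+\tau}{k_t'+\tau}\le\sum_{i\in I_{t+1}}b_t(x_i)J(\rho_{E_i}(x,x_i)).\tag{10}$$

For the small indices, write $\Pi_{n(t+1)}x=\sum_{j\le n(t+1)}w_jx_j$ with $w_j=\langle x,S_{n(t+1)}^+x_j\rangle$. Since $U_t\subseteq V_{n(t+1)}$, the difference $k_t'-k_{t+1}$ is the squared distance from this vector to $U_t$. Therefore
$$k_t'-k_{t+1}=\Big\|\sum_{j\in I_{t+1}\text{ small}}w_j(x_j)_{U_t}\Big\|^2\le n\tau\,q_{t+1}(x),$$
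and so
$$\log\frac{k_t'+\tau}{k_{t+1}+\tau}\le n\,q_{t+1}(x).\tag{11}$$

Add (10) and (11) over all $t\ge1$. By Lemma A.1, $k_t\to0$, so the left sides sum to $\log(1+k_1/\tau)$. Taking expectations on $\mathcal A$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\log(1+k_1/\tau)\big]\le nM+\mathcal E(a,b).$$
By (9) and Steps 3 and 4, the right side is $o(\ell)$. Almost surely on $\mathcal A$ we have $k_1>0$, and hence $\log(1+k_1/\tau)/\ell\to1$. Dividing by $\ell$ and applying Fatou's lemma gives $\mathbb P(\mathcal A)=0$. ∎

### B.2 Completing the Proof

Let $Y_T=\langle\theta^{(T)}-\theta^\star,x\rangle/\sigma$. The error $\mathrm{Err}_T$ is the average of $G(Y_T)$ over $x\sim\mu$. By Lemma A.2, given $x$ and all training inputs, $(Y_T)_{T\ge1}$ is Gaussian with independent increments, constant mean, and variance $Q_T(x)$.

On $\{x\in F\}$, Lemma A.3 gives $Q_\infty(x)<\infty$ almost surely, so $Y_T$ converges almost surely. On $\{x\notin F\}$, Proposition B.1 gives $Q_T(x)\to\infty$, so $|Y_T|\to\infty$ in probability. This proves part 1. It also shows that $\mathbb E[G(Y_T);x\in F]$ converges and that $\mathbb E[G(Y_T);x\notin F]\to\omega$. Thus $\lim_T\mathbb E\,\mathrm{Err}_T$ exists and is at least $\omega$.

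For the upper bound, note that the conditional mean of $Y_T$ vanishes when $x\in V_n$. Doob's inequality then bounds the conditional expectation of $\sup_T|Y_T|$ by $2\sqrt{Q_\infty(x)}$. Hence
$$\mathbb E\sup_T\mathrm{Err}_T\le\mathbb P(x\notin F\cap V_n)+\mathbb E\Big[\min\big(1,2\sqrt{Q_\infty(x)}\big);\ x\in F\Big].$$
As $n\to\infty$, the first term tends to $\omega$ by Lemma A.1, and the second tends to zero by Lemma A.3. ∎

### B.3 Proofs of Corollary 4.1 and Proposition 4.1

*Proof of Corollary 4.1.* The feature map is bounded and continuous, so the feature space is separable and Assumption 1 holds. Distinct raw inputs have linearly independent features. A finite-dimensional subspace thus contains the features of only finitely many raw inputs, and has measure zero. Hence $\omega=1$, and Theorem 4.1 applies.

For the second claim, fix $T_0$. The Gram matrix of the first $nT_0$ inputs under $K$ is almost surely invertible. Wherever that matrix is invertible, $Q_{T_0}(x)$ is a continuous function of finitely many kernel values. So the corresponding quantity $Q^{(d)}_{T_0}(x)$ for $K_d$ converges almost surely to $Q_{T_0}(x)$. Since $Q^{(d)}_T$ is non-decreasing in $T$ and $T_0$ is arbitrary, Proposition B.1 gives $Q^{(d)}_T(x)\to\infty$ as $\min(d,T)\to\infty$. Now apply (4). ∎

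*Proof of Proposition 4.1.* This is the usual telescoping of posterior covariances in Bayesian linear regression. Let $A_t=S_{nt}+\lambda I$. As in Lemma A.2,
$$\theta^{(T)}-\theta^\star=-\lambda A_1^{-1}\theta^\star+\sigma\sum_{t\le T}A_t^{-1}\sum_{i\in I_t}z_ix_i .$$
Put $s_n=\langle x,A_1^{-1}x\rangle$. The bias at $x$ is at most $\|\theta^\star\|\sqrt{\lambda s_n}$ in absolute value, and the first noise term has conditional variance at most $\sigma^2s_n$. For $t\ge2$,
$$A_t^{-1}(A_t-A_{t-1})A_t^{-1}\preceq A_{t-1}^{-1}-A_t^{-1},$$
because the difference of the two sides is $(A_{t-1}^{-1}-A_t^{-1})A_{t-1}(A_{t-1}^{-1}-A_t^{-1})$. The total conditional variance is therefore at most $2\sigma^2s_n$.

By Doob's inequality, it remains to show that $s_n\to0$ almost surely. Suppose $r$ of the first $n$ inputs lie within distance $\delta$ of $x$, and let $\bar x$ be their mean. Then $\bar x\bar x^\top\preceq A_1/r$, so $\sqrt{s_n}\le r^{-1/2}+\delta/\sqrt\lambda$. For each $\delta>0$ we have $r\to\infty$ almost surely, and the claim follows. ∎

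## C Proof of Theorem 5.1

**The recursion.** Let $P_t=(\langle x_i,S_{nt}^+x_j\rangle)_{i,j\le nt}$ be the orthogonal projection onto the space of fitted values, and let $B_t$ be its $I_t\times I_t$ block. Let $r_t\in\mathbb R^{nt}$ be the residual vector of generation $t$, and write $z^{(t)}=(z_i)_{i\in I_t}$. Under any tie-breaking rule,
$$r_t=(I-P_t)\big(r_{t-1},\,\sigma_{t-1}z^{(t)}\big).$$
The normal equations of generation $t-1$ give $P_t(r_{t-1},0)=0$. Hence $\|r_t\|^2=\|r_{t-1}\|^2+n\sigma_{t-1}^2\xi_t$, where $\xi_t=\frac1n z^{(t)\top}(I-B_t)z^{(t)}\ge0$. Equivalently,
$$\sigma_t^2=\sigma_{t-1}^2\,\frac{t-1+\xi_t}t\qquad(t\ge1).\tag{12}$$

**The product formula.** Let $h_t=\operatorname{tr}(B_t)/n$ and $\hat\gamma_t=\dim(V_{nt})/(nt)$. Decompose
$$d_t:=\xi_t-1+\gamma_{nt}=\underbrace{(\xi_t-1+h_t)}_{d_{t,1}}+\underbrace{(\hat\gamma_t-h_t)}_{d_{t,2}}+\underbrace{(\gamma_{nt}-\hat\gamma_t)}_{d_{t,3}} .$$

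- Given the inputs, the $d_{t,1}$ are independent and centered. Their variances are at most $2/n$, since $0\preceq B_t\preceq I$.
- Given $\mathcal S_t$, $h_t$ is the mean of $n$ numbers sampled without replacement from the diagonal of $P_t$. These numbers lie in $[0,1]$ and average to $\hat\gamma_t$. So $\mathbb E[d_{t,2}\mid\mathcal S_t]=0$ and $\mathbb E d_{t,2}^2\le1/n$. For $t\ge2$, $d_{t,2}$ is $\mathcal S_{t-1}$-measurable, so these are martingale differences in reversed time.
- Changing one input changes $\dim V_N$ by at most one. The Efron–Stein inequality gives $\mathbb E d_{t,3}^2\le1/(nt)$.

For $t\ge2$, put $\beta_t=1/(t-\gamma_{nt})\le1/(t-1)$. By (12), the identity in (2) holds with
$$\Delta_T=\sum_{t=2}^T\log(1+\beta_td_t).$$
Since $1+\beta_td_t\ge(t-1)/t\ge1/2$, we have $|\log(1+\beta_td_t)-\beta_td_t|\le\beta_t^2d_t^2$. These errors have total expectation at most $C/n$.

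Doob's inequality gives $\mathbb E\sup_T|\sum_{t=2}^T\beta_td_{t,j}|\le C/\sqrt n$ for $j=1,2$. For $j=2$, we apply it backwards from a finite horizon, write each partial sum as a difference of two tail sums, and let the horizon grow. Finally, $\sum_{t\ge2}\beta_t\mathbb E|d_{t,3}|\le C/\sqrt n$. This proves (2). The case $t=1$ of (12) also gives
$$\mathbb E\big(\sigma_1^2/\sigma^2-1+\gamma_n\big)^2\le C/n.\tag{13}$$

**The series.** The sequence $\gamma_N$ is non-increasing with limit $\omega$. We have
$$\sum_{N\ge1}\frac{\gamma_N}N=\sum_{j\ge0}m_j\sum_{N>j}\frac1{N^2},$$
which is finite exactly when $H<\infty$. Monotonicity gives
$$\sum_{N\ge n}\frac{\gamma_N}N\le\sum_{t\ge1}\frac{\gamma_{nt}}t\le\sum_{t\ge1}\frac{\gamma_t}t .$$
So if $H=\infty$, the middle series diverges for every $n$. If $H<\infty$, then $\omega=0$, and the middle series tends to zero as $n\to\infty$ by dominated convergence.

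**Part 1.** By (13), $\sigma_1^2\to(1-\omega)\sigma^2$ in probability. If $\omega>0$, then (5) rules out consistency. If $\omega=0$, then $\mathbb P(x\in V_n)\to1$, and Lemmas A.2 and A.3 give $\langle\theta^{(1)}-\theta^\star,x\rangle\to0$ in probability. Consistency follows from the triangle inequality
$$\mathrm{Err}_T\le\int G\big(\langle\theta^{(T)}-\theta^\star,u\rangle/\sigma\big)\,d\mu(u)+\mathrm{TV}(\mathcal N(0,\sigma_T^2),\mathcal N(0,\sigma^2)).\tag{14}$$

**Part 2.** If $H<\infty$, then (2) and (13) give $\sup_T|\sigma_T^2/\sigma^2-1|\to0$ in probability. On the right side of (3) with $u=x$, replace $\sigma_{t-1}$ by $\min(\sigma_{t-1},2\sigma)$. With probability tending to one, this changes no term. Given the inputs, the result is a martingale with total variance at most $4\sigma^2Q_\infty(x)$. Since $\omega=0$, Doob's inequality and Lemma A.3 yield $\sup_T|\langle\theta^{(T)}-\theta^\star,x\rangle|\to0$ in probability. Now use (14).

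**Part 3.** If $H=\infty$, the product in (2) tends to zero, while $\sup_T|\Delta_T|<\infty$ almost surely. So $\sigma_T\to0$ almost surely, and (5) gives $\mathrm{Err}_T\to1$. ∎

**Remark 1.** Suppose the regression function also has an additive term from an arbitrary class, and that least squares solutions exist. The residual $r_{t-1}$ is still orthogonal to the linear features. Refitting only the linear part shows that (12) holds with "$\le$", with the same $\xi_t$. Hence (2) holds as an upper bound, and part 3 is unchanged.

## D Proof of Theorem 6.1

Let $T_n=\min(n,\inf_{j\ge n}\phi(j))$, which is non-decreasing and tends to infinity. Define
$$\varepsilon_j=\min\Big(\tfrac12,\ \big(\log T_{\lceil\sqrt j\rceil}\big)^{-1/2}\Big),$$
with $0^{-1/2}=\infty$. This sequence is non-increasing and tends to zero. Since $T_n\le n$, we have $\sum_j\varepsilon_j/j=\infty$. Since $nT_n\le n^2$, we also have $\varepsilon_{nT_n}\ge\min(1/2,(\log T_n)^{-1/2})$, and so
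$$\varepsilon_{nT_n}\log(T_n/2)\to\infty.\tag{15}$$

### D.1 Learned Noise Level

Choose $N_1<N_2<\cdots$ with $\varepsilon_{N_j}\le2^{-j-1}$. For each $j\ge1$, let $\mu$ spread mass $2^{-j}$ evenly over its own set of $N_{j+1}$ basis vectors. Then $\omega=0$, so the MLE is consistent by Theorem 5.1. For $N_j\le N<N_{j+1}$,
$$\gamma_N\ge m_N\ge2^{-j}\big(1-2^{-j}/N_{j+1}\big)^N\ge2^{-j-1}\ge\varepsilon_N .$$
For $n\ge N_1$ and $T\ge T_n$, the product in (2) is therefore at most $\exp(-\varepsilon_{nT_n}\log(T_n/2))$. By (2), (13) and (15), $\sup_{T\ge T_n}\sigma_T\to0$ in probability. The claim follows from (5). ∎

### D.2 Known Noise Level

**Construction.** Put
$$\kappa_0=1,\qquad\kappa_j=\prod_{i\le j}\Big(1-\frac{\varepsilon_i}i\Big),\qquad\lambda_j=\kappa_{j-1}-\kappa_j=\frac{\kappa_{j-1}\varepsilon_j}j .$$
The $\lambda_j$ are positive and non-increasing. Since $\kappa_j\to0$, we have $\sum_{j>k}\lambda_j=\kappa_k$. For $1\le k\le N$,
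$$\kappa_N\ge\frac kN\kappa_k,\qquad\log\frac{\kappa_n}{\kappa_{nT}}\ge\varepsilon_{nT}\log\frac T2.\tag{16}$$
Let $\mu$ be the law of $\sum_j\sqrt{\lambda_j}\zeta_je_j$, where the $\zeta_j$ are independent uniform signs. This vector has norm one. Write $\Lambda=\operatorname{diag}(\lambda_j)$ and $\|v\|_\Lambda^2=\langle v,\Lambda v\rangle=\mathbb E\langle v,x\rangle^2$.

**Lemma D.1.** *Let $Z$ have $N$ rows of independent uniform signs, and let $A$ be a fixed positive semidefinite trace-class operator. With probability at least $1-2e^{-N}$,*
$$\|ZAZ^\top-(\operatorname{tr}A)I\|\le C\big(\sqrt{N\|A\|\operatorname{tr}A}+N\|A\|\big).$$

*Proof.* By truncation we may take $A$ to be finite. For a unit vector $v$, the coordinates of $Z^\top v$ are independent, centered, of unit variance, and have sub-Gaussian norm at most $C$. For such vectors, the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) states that
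$$|v^\top ZAZ^\top v-\operatorname{tr}A|\le C\big(\sqrt s\,\|A\|_{HS}+s\|A\|\big)$$
with probability at least $1-2e^{-s}$. Take $s=N(1+\log9)$, apply a union bound over a $1/4$-net of size at most $9^N$, and use $\|A\|_{HS}^2\le\|A\|\operatorname{tr}A$. ∎

Split the coordinates into a head $j\le k$ and a tail $j>k$. The design matrix of $N$ inputs splits as $X=(X_h,X_{tl})$, and its Gram matrix as $K=K_h+K_{tl}$. Apply Lemma D.1 to the transposed $k\times N$ sign matrix of the head, with $A=I_N$. For an absolute constant $c_0\in(0,1)$ and $k\le c_0N$, we obtain with probability at least $1-2e^{-k}$ that
$$\|X_hv_h\|^2\ge\frac N2\|v_h\|_\Lambda^2\quad\text{for all }v.\tag{17}$$

**Consistency.** Take $N=n$ and $k=\big\lceil n\max\big(\varepsilon_{\lceil\sqrt n\rceil}^{1/2},\,n^{-1/2}\big)\big\rceil$. Then
$$k\to\infty,\qquad\frac kn\to0,\qquad\frac{n\lambda_{k+1}}{\kappa_k}\le\frac{n\varepsilon_k}k\to0 .$$
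By Lemma D.1, with probability tending to one, (17) holds and the eigenvalues of $K_{tl}$ lie in $[\kappa_k/2,2\kappa_k]$. Condition on such inputs. Then $\theta^{(1)}=\Pi_n\theta^\star+\sigma v$, where $v=X^\top K^{-1}z^{(1)}$. For the tail,
$$\mathbb E\|v_{tl}\|_\Lambda^2\le\lambda_{k+1}\operatorname{tr}K^{-1}\le2n\lambda_{k+1}/\kappa_k\to0 .$$
For the head, $X_hv_h=K_hK^{-1}z^{(1)}$. The matrix $K_hK^{-1}=I-K_{tl}K^{-1}$ has rank at most $k$ and norm at most $5$. So (17) gives $\mathbb E\|v_h\|_\Lambda^2\le50k/n\to0$.

The bias at $x$ is at most $\|\theta^\star\|\operatorname{dist}(x,V_n)$, which tends to zero by Lemma A.1. Hence $\mathbb E\,\mathrm{Err}_1\to0$.

**Collapse.** Let $A_N=\Lambda^{1/2}(I-\Pi_N)\Lambda^{1/2}$. We first show that for large $N$, with probability at least $1-Ce^{-cN}$,
$$\|A_N\|\le C\kappa_N/N,\qquad\kappa_N\le\operatorname{tr}A_N\le C\kappa_N.\tag{18}$$
Take $k=\lfloor c_0N\rfloor$. By (16) we have $\kappa_k\le C\kappa_N$ and $\lambda_{k+1}\le C\kappa_N/N$. With the stated probability, (17) holds and Lemma D.1 gives $\|K_{tl}\|\le C\kappa_N$. A unit vector $v\perp V_N$ satisfies $X_hv_h=-X_{tl}v_{tl}$, so
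$$\|v\|_\Lambda^2\le\frac2N\|K_{tl}\|+\lambda_{k+1}\le C\kappa_N/N .$$
The supremum over such $v$ is $\|A_N\|$. The $j$th diagonal entry of $A_N$ is at most $\min(\lambda_j,\|A_N\|)$, so $\operatorname{tr}A_N\le N\|A_N\|+\kappa_N$. Since $\Pi_N$ has rank at most $N$, we have $\operatorname{tr}(\Pi_N\Lambda)\le\sum_{j\le N}\lambda_j$, and so $\operatorname{tr}A_N\ge\kappa_N$. This proves (18).

Now let $N=nt$, and condition on $x_1,\dots,x_N$ satisfying (18).

- The squared distance $k_t=\operatorname{dist}(x,V_{nt})^2=\zeta^\top A_N\zeta$ has mean $\operatorname{tr}A_N$ and variance at most $2\|A_N\|\operatorname{tr}A_N$. By Chebyshev's inequality, $\kappa_{nt}/2\le k_t\le C\kappa_{nt}$ except with probability $C/(nt)$.
- The Gram matrix $\Gamma_t$ of the vectors $(I-\Pi_{nt})x_i$, $i\in I_{t+1}$, equals $ZA_NZ^\top$ for a new sign matrix $Z$ with $n$ rows. By Lemma D.1, $\|\Gamma_t\|\le C\kappa_{nt}$ except with probability $2e^{-n}$.

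Since $T_n\le n$, all of these bounds hold simultaneously for $t\le T_n$, except with probability $Cne^{-cn}+C(1+\log n)/n$. On that event, fix $t<T_n$ and let $w=(\langle x,S_{n(t+1)}^+x_i\rangle)_{i\in I_{t+1}}$. Using $\kappa_{nt}\le2\kappa_{n(t+1)}\le4k_{t+1}$, we get
$$k_t-k_{t+1}=\|(I-\Pi_{nt})\Pi_{n(t+1)}x\|^2=w^\top\Gamma_tw\le C\,k_{t+1}\,q_{t+1}(x).$$
Thus $\log(k_t/k_{t+1})\le Cq_{t+1}(x)$. Summing over $t<T_n$ gives
$$Q_{T_n}(x)\ge c\log\frac{k_1}{k_{T_n}}\ge c\log\frac{\kappa_n}{\kappa_{nT_n}}-C .$$
By (15) and (16), the right side tends to infinity. For every $T\ge\phi(n)$ we have $Q_T(x)\ge Q_{T_n}(x)$, so (4) yields
$$\sup_{T\ge\phi(n)}\big(1-\mathbb E\,\mathrm{Err}_T\big)\le\mathbb E\min\Big(1,\frac2{\sqrt{Q_{T_n}(x)}}\Big)\to0 .\qquad∎$$
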